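\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{pf}{\par\noindent\textit{Proof}: }{\hfill$\blacksquare$\par\smallskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\CMI}{\mathrm{CMI}}
\newcommand{\JS}{D_{\mathrm{JS}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Bind}{\mathsf{B}_{\mathrm{ind}}}
\newcommand{\Bdom}{\mathsf{B}_{\mathrm{dom}}}
\newcommand{\Btot}{\mathsf{B}_{\mathrm{tot}}}
\newcommand{\tZ}{\tilde Z}

\title{Transfer Learning from $K$ Domains Has Information Complexity $\Theta(Kd)$, yet Individual-Sample Jensen-Shannon Bounds Are Minimax Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
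\begin{document}
\maketitle

\begin{abstract}
Information-theoretic bounds on the transfer generalization gap combine a measure of domain shift with a measure of what the learner reveals about its training data. This paper asks whether such bounds can attain the optimal rate when the learner may be chosen freely. For a class of Vapnik-Chervonenkis (VC) dimension $d$ and weighted data from $K$ domains, that rate is $\sqrt{d/M_\gamma}$, where $M_\gamma$ is the effective sample size. We show that $(i)$ in the worst case every learner that attains it, proper or not, has conditional mutual information (CMI) of order at least $Kd$, and that this order is achievable. Bounds based on the total information therefore lose a factor $\sqrt K$, which is the cost of fitting a separate model to every domain. We also show that $(ii)$ the loss is unbounded already for one source and one target, under a covariate shift with known importance weights and arbitrarily small $\chi^2$-divergence. In contrast, $(iii)$ for every VC class and all weights there is a proper learner whose individual-sample Jensen-Shannon (JS) bound is of order $\sqrt{d/M_\gamma}$, with no logarithmic factor and no dependence on $K$. Individual-sample bounds thus reach a rate that total-information bounds cannot reach for any learner.
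\end{abstract}

\section{Introduction}
A transfer learner is trained on data from one or more domains and is evaluated on a target distribution that may differ from all of them. A standard approach is \emph{empirical weighted risk minimization} (EWRM), which gives each domain a weight and minimizes the weighted training loss \cite{bendavid}. Importance weighting under covariate shift follows the same principle \cite{cortes}. For a class of VC dimension $d$, uniform convergence bounds the statistical error of EWRM by $O(\sqrt{d/M_\gamma})$, where the effective sample size $M_\gamma$ is determined by the weights. The dimension is paid once, however many domains there are. This is the benefit of sharing a model.

Information-theoretic bounds replace the dimension by the dependence between the learner's output and its data \cite{xu,bu}. Wu \emph{et al.} \cite{wu} extended them to transfer learning, with the shift measured by the Kullback-Leibler (KL) divergence. Jose and Simeone \cite{jose} measured it by JS divergences, which stay finite when the supports differ, and applied the result to EWRM. Later work has treated fast rates \cite{wu2}, unsupervised adaptation \cite{wangmao} and Gibbs algorithms \cite{gibbs}. To our knowledge, it has remained open whether bounds of this type can recover the rate $\sqrt{d/M_\gamma}$ for general classes.

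For a single domain, the corresponding question has been studied extensively. Mutual information can be unbounded even for thresholds \cite{bassily,livni}. Steinke and Zakynthinou \cite{sz} therefore introduced the CMI, showed that some empirical risk minimizer has CMI $O(d\log M)$ on $M$ samples, and conjectured that approximate minimizers can achieve $O(d)$ \cite{szopen}. In the realizable case, at accuracy $O(d/M)$, this fails for proper learners because that accuracy is itself out of their reach \cite{haghifam}. Hanneke and Wang \cite{hw} recently obtained $O(d)$ in the realizable case for an improper learner and the smaller evaluated CMI. Chained bounds recover the agnostic rate by bringing the metric structure of the class into the bound \cite{chained}; we consider bounds that use information terms alone. Lower bounds on the CMI of all accurate learners are known in high-dimensional convex optimization \cite{attias}.

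\subsection{Contributions}
Our first result is that the $O(d)$ principle is false for transfer learning. With $K$ domains, every learner that comes within a constant factor of the rate of EWRM must, in the worst case, have CMI at least $Kd/10$ (Theorem~\ref{thm:lower}). This holds for improper learners as well, and at a rate that a proper learner does attain. With a single source, an arbitrarily small known covariate shift makes the ratio of CMI to $d$ unbounded (Corollary~\ref{cor:shift}). In both results the weighted training loss is an unbiased estimate of the target loss, so a better measure of domain shift would not help.

Our second result is a proper learner that matches the lower bound and nevertheless has an optimal information-theoretic guarantee (Theorem~\ref{thm:upper}). Its CMI is $O(d\min\{K,\log\log M\})$ for arbitrary weights, where the argument of \cite{sz} gives $O(d\log M)$. Its individual-sample bound, in which the JS divergence measures sensitivity as well as shift, is $O(\sqrt{d/M_\gamma})$. The two facts are compatible because the learner confines all but $O(d)$ of the information to a designated set of samples that contributes little to the variance.

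The lower bound adapts the Ramsey argument for thresholds of \cite{almm,livni}. Products of threshold classes were used in \cite{nachum}, but they increase information and dimension together. Our construction nests $K$ threshold problems within VC dimension one. The upper bound uses the tie-breaking rule of \cite{sz}, a cover built from part of the data as in \cite{xu}, and a Gaussian perturbation of the objective, an idea also used in private learning with public data \cite{block}.

The sample sizes in the lower bound are of Ramsey type. Theorem~\ref{thm:upper} shows that they must grow at least doubly exponentially in $K$, and we do not determine the exact growth. We make no claim about computational efficiency or about the realizable rate $d/M$.

\section{Problem Formulation}
A sample is $z=(x,y)$ with $y\in\{\pm1\}$, and a classifier $w$ has loss $l(w,z)=\Ind\{w(x)\ne y\}$. The model class $\Wc$ has VC dimension $d\ge1$, and so does its loss class. The training set $Z^M=(Z_1,\dots,Z_M)$ consists of independent samples, of which $M_k$ are drawn from the distribution $P_k$ of domain $k\in[K]=\{1,\dots,K\}$. The target distribution $P'$ may or may not be one of the $P_k$. Given a probability vector $\gamma$, a sample $i$ from domain $k$ has weight $a_i=\gamma_k/M_k$. We write
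\[
L_g(w)=\E_{P'}[l(w,Z)],\qquad L_t(w)=\sum_{i=1}^M a_i\,l(w,Z_i),\qquad
P_\gamma=\sum_{k}\gamma_kP_k,\qquad \frac1{M_\gamma}=\sum_i a_i^2=\sum_k\frac{\gamma_k^2}{M_k}.
\]
The setting of \cite{jose,wu} has $K=2$ and $P_2=P'$.

A learner is a stochastic map from $Z^M$ to a classifier $W$. It is \emph{proper} if $W\in\Wc$ always. Its average transfer generalization gap and average excess risk are
\[
\Delta L^{\rm avg}=\E[L_g(W)-L_t(W)],\qquad \Delta L^*=\E[L_g(W)]-\inf_{w\in\Wc}L_g(w).
\]
Logarithms are natural, and $C$ denotes a universal constant that may change from line to line. We assume measurability throughout; it is automatic for countable classes.

Let the supersample $\tZ=(\tZ_{i,+1},\tZ_{i,-1})_{i\le M}$ contain two independent copies of each sample, let $U\in\{\pm1\}^M$ be uniform and independent of $\tZ$, and set $Z_i=\tZ_{i,U_i}$. With $\JS(P\|Q)=\frac12\KL(P\|\frac{P+Q}2)+\frac12\KL(Q\|\frac{P+Q}2)$, define
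\[
\CMI=I(W;U|\tZ),\qquad J_i=\JS(P_{W,Z_i}\|P_WP_{Z_i}),\qquad \Jc_k=\sum_{i\text{ in domain }k}J_i .
\]
The JS information $J_i$ equals $I(W,\tZ_{i,+1};U_i)$, so $J_i\le I(W;U_i|\tZ)$. Since the signs are independent, every $S\subseteq[M]$ satisfies
\begin{equation}\label{eq:super}
\sum_{i\in S}J_i\le I(W;U_S|\tZ)\le I(W;U_S|\tZ,U_{S^c}).
\end{equation}
Also $J_i\le\frac12 I(W;Z_i)$, and $\CMI\le I(W;Z^M)$. Lower bounds on $\sum_iJ_i$ therefore apply to all these measures.

The next lemma collects the individual-sample, per-domain and total-information bounds. Its ingredients are known \cite{bu,jose,sz,aminian,rodriguez}.

\begin{lemma}\label{lem:bounds}
Every learner satisfies $|\Delta L^{\rm avg}|\le\sqrt{2\JS(P'\|P_\gamma)}+\Bind$, where
\[
\Bind:=\sum_ia_i\sqrt{2J_i}\ \le\ \Bdom:=\sum_k\gamma_k\sqrt{\frac{2\Jc_k}{M_k}}\ \le\ \Btot:=\sqrt{\frac{2\,\CMI}{M_\gamma}}.
\]
\end{lemma}
\begin{pf}
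Adding and subtracting the risk under $P_\gamma$ bounds $|\Delta L^{\rm avg}|$ by $\mathrm{TV}(P',P_\gamma)+\sum_ia_i\mathrm{TV}(P_{W,Z_i},P_WP_{Z_i})$, where TV is total variation. Pinsker's inequality gives $\mathrm{TV}\le\sqrt{2\JS}$. The other inequalities follow from Cauchy-Schwarz and \eqref{eq:super}.
\end{pf}

\section{Information Complexity and Optimal Bounds on the Average Transfer Generalization Gap}
We begin with the information that an accurate learner must reveal.

\begin{theorem}\label{thm:lower}
For all positive integers $d,K,H$ there are a finite class $\Wc$ of VC dimension $d$, sizes $M_1,\dots,M_K\ge d$ and weights $\gamma$ with the following property. For every learner, proper or not, there are $P_1,\dots,P_K$ such that, with target $P'=P_\gamma$, either $\Delta L^*>H\sqrt{Kd/M_\gamma}$ or
\begin{equation}\label{eq:lower}
\CMI\ge\sum_iJ_i\ge\frac{Kd}{10}.
\end{equation}
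For a proper learner, the second alternative also includes $\Bdom\ge\sqrt{Kd/(10M_\gamma)}$.
\end{theorem}
\begin{pf}
See Appendix~\ref{app:lower}.
\end{pf}

By \eqref{eq:lower}, an accurate learner has $\Btot\ge\sqrt{Kd/(5M_\gamma)}$. This is the order that uniform convergence gives when every domain has its own model. Since $H$ is arbitrary, giving up a constant factor in accuracy does not reduce the information. A learner that treats the samples of each domain symmetrically has $\Bind=\Bdom$, so for symmetric proper learners the individual-sample bound loses $\sqrt K$ as well.

The same obstruction occurs with a single source distribution.

\begin{corollary}\label{cor:shift}
For all positive integers $d,H$ and every $\delta>0$ there are a finite class of VC dimension $d$, a sample size $M$ and a function $\omega(x)$ with the following property. For every learner there are a source $P$ and a target $P'$ with $dP'/dP=\omega(x)$ and $\chi^2(P'\|P)\le\delta$ such that, on $M$ independent samples from $P$, either $\Delta L^*>H\sqrt{d/M}$ or $\CMI\ge\sum_iJ_i\ge Hd$.
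\end{corollary}
\begin{pf}
See Appendix~\ref{app:lower}.
\end{pf}

Here the learner may depend on $\omega$, and $\JS(P'\|P)\le\delta/2$. By symmetrization and the entropy bound \eqref{eq:dudley} below, minimizing the $\omega$-weighted training loss gives $\Delta L^*\le C\sqrt{(1+\delta)d/M}$ on all these instances.

We now turn to achievability. The learner in the next theorem draws a set $R\subseteq[M]$ independently of the data. Let $\Bind(R)$ be the individual-sample bound of the learner with $R$ held fixed. Lemma~\ref{lem:bounds} applies for each $R$, so it remains valid with $\E[\Bind(R)]$ in place of $\Bind$. Such averaging does not circumvent Theorem~\ref{thm:lower}, as noted in its proof.

\begin{theorem}\label{thm:upper}
For every class of VC dimension $d$, all sizes $M_k$ and all weights $\gamma$, there is a proper learner such that
\begin{enumerate}
\item[(a)] $\E[L_t(W)]-\min_wL_t(w)\le C\sqrt{d/M_\gamma}$ for every fixed training set;
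\item[(b)] $\E[\Bind(R)]\le C\sqrt{d/M_\gamma}$ for all $P_1,\dots,P_K$;
\item[(c)] $\CMI\le Cd\min\{K,\log\log(16+M/d)\}$ for all $P_1,\dots,P_K$.
\end{enumerate}
\end{theorem}
\begin{pf}
See Appendix~\ref{app:upper}.
\end{pf}

For $K=1$, parts (a) and (c) reduce to the agnostic bound conjectured in \cite{szopen}. The growth in Theorem~\ref{thm:lower} and Corollary~\ref{cor:shift} is therefore caused by the reweighting of the data.

\subsection{Bounds on the Average Transfer Excess Risk}
\begin{corollary}\label{cor:excess}
The learner of Theorem~\ref{thm:upper} satisfies, for a universal constant $C_0$,
\begin{equation}\label{eq:excess}
\Delta L^*\le2\sqrt{2\JS(P'\|P_\gamma)}+C_0\sqrt{d/M_\gamma}.
\end{equation}
For every class of VC dimension $d$, if all $M_k\ge d$, then every learner has $\Delta L^*\ge\frac1{16}\sqrt{d/M_\gamma}$ on some instance with $P'=P_\gamma$. The least worst-case CMI of a learner satisfying \eqref{eq:excess}, maximized over classes of VC dimension $d$, sizes and weights, is $\Theta(Kd)$.
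\end{corollary}
\begin{pf}
For fixed $w$ we have $\E[L_t(w)]\le L_g(w)+\sqrt{2\JS(P'\|P_\gamma)}$. Combining this with Lemma~\ref{lem:bounds} and parts (a) and (b) gives \eqref{eq:excess}.

The second claim is Assouad's argument. In every domain let $x$ be uniform on a shattered set $\{x_1,\dots,x_d\}$. In domain $k$ let $\E[y|x_c]=b_ks_c$, where $s\in\{\pm1\}^d$ is uniform and $b_k=\gamma_k\sqrt{dM_\gamma}/(4M_k)\le\frac14$. Flipping one $s_c$ changes the law of $Z^M$ by at most $\sum_k3M_kb_k^2/d=3/16$ in KL divergence. Hence $W(x_c)\ne s_c$ with probability at least $\frac14$. Each such error costs $\sum_k\gamma_kb_k/d=\sqrt{d/M_\gamma}/(4d)$.

The last claim follows from part (c) and from Theorem~\ref{thm:lower} with $H\ge C_0$.
\end{pf}

\section{Example}\label{sec:example}
We now describe the class behind Theorem~\ref{thm:lower}. Given integers $L_1,\dots,L_K\ge2$, put $\Delta_k=L_1\cdots L_{k-1}$ and $\Delta=\sum_k\Delta_k$. A \emph{line} of level $k$ is a tuple $\ell=(c,t_1,\dots,t_{k-1})$ with $c\in[d]$ and $t_j\in[L_j]$. There are $d\Delta_k$ such lines, and each carries the inputs $(\ell,x)$, $x\in[L_k]$. A model chooses, for each $c$, thresholds $(t^c_1,\dots,t^c_K)\in\prod_k[L_k]$. It predicts $+1$ at an input $(\ell,x)$ of level $k$ exactly when
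\[
\ell=(c,t^c_1,\dots,t^c_{k-1})\ \text{ for some $c$, and }\ x\le t^c_k .
\]
Thus each threshold selects the line on which the next one acts.

This class has VC dimension $d$. To see this, take two inputs with the same $c$. If their levels differ, a positive prediction at the deeper one determines the prediction at the other. If they lie on different lines of one level, they cannot both be positive. If they lie on one line, they are governed by one threshold. So the pair is not shattered. The $d$ inputs $((c),2)$ are shattered.

In the hard instances, domain $k$ is spread evenly over the lines of level $k$. Every line has its own unknown threshold and balanced labels. The weights $\gamma_k=\Delta_k/\Delta$ give all lines the same target mass. The best model is perfect on $Kd$ lines and no better than chance on the others. We will show that a learner must reveal a training sample for each unit of advantage over chance, whichever lines it works on. This requires $L_k$ to be enormous compared with $M_k$. Then $M_{k+1}$ must be large enough to cover the $d\Delta_kL_k$ lines of the next level, which is why unequal sample weights are needed.

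The case $K=d=1$ is the class of thresholds. It shows that the JS divergence is needed in the sensitivity term, and not only in the shift term. For all $M$ and $H$ there is $L_1$ such that every learner has, on some realizable distribution without any shift,
\begin{equation}\label{eq:mi}
\Delta L^*>\tfrac14\qquad\text{or}\qquad\textstyle\sum_iI(W;Z_i)\ge H .
\end{equation}
This is an individual-sample form of the result in \cite{livni}, and it is proved in Appendix~\ref{app:lower}. The bounds of \cite{jose,wu} are thus arbitrarily large for every accurate learner, whereas Theorem~\ref{thm:upper}(b) gives $O(1/\sqrt M)$.

\appendices
\section{Proof of Theorem~\ref{thm:lower}, Corollary~\ref{cor:shift} and \eqref{eq:mi}}\label{app:lower}
We use a random increasing sequence whose values say almost nothing about their ranks.

\begin{lemma}\label{lem:ramsey}
For every $n$ and $\xi>0$, and all sufficiently large $L$, there is a random sequence $x_1<\dots<x_n$ in $[L]$ such that the laws of the subsequences $x_I$ and $x_{I'}$ are within $\xi$ in total variation whenever $|I|=|I'|$.
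\end{lemma}
\begin{pf}
The sum of these distances over all pairs $(I,I')$ is the maximum of $\E\sum_{I,I'}[f_{I,I'}(x_I)-f_{I,I'}(x_{I'})]$ over families $f$ of $[0,1]$-valued functions. Fix $f$. Color each set $s\subseteq[L]$ of size at most $n$ by the values $f_{I,I'}(s)$ with $|I|=|s|$, rounded down to multiples of $\xi4^{-n}$. The number of colors does not depend on $L$ or $f$. By Ramsey's theorem, for large $L$ there is an $n$-set whose subsets have colors that depend only on their size. On this set the sum is at most $\xi$. The minimax theorem gives one distribution that works for all $f$.
\end{pf}

\emph{Construction.} Fix positive integers $m_1,\dots,m_K$ and $\eta>0$. We build the class of Section~\ref{sec:example} level by level. When $\Delta_k$ is known, set $M_k=dm_k\Delta_k^2$. Choose, in this order, a large even integer $Q$, a small $\tau>0$, a large integer $b$ and a small $\xi>0$, all depending on $k$, so that with $\pi=(4/b+8\xi)/\tau^2$,
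\begin{equation}\label{eq:param}
d\Delta_k\Big(Q\pi+Q\tau+2\sqrt{1/Q+\xi}\Big)+\frac{2M_k}Q+2M_k\Big(\frac{M_k}Q+\pi\Big)\le\frac\eta K .
\end{equation}
Take $L_k$ from Lemma~\ref{lem:ramsey} with $n=Q+(Q+1)b$.

Independently for each line of level $k$, draw the sequence of Lemma~\ref{lem:ramsey} and divide it, from left to right, into
\[
B_0,\ \alpha_1,\ B_1,\ \alpha_2,\ \dots,\ \alpha_Q,\ B_Q ,
\]
where each \emph{block} $B_j$ has $b$ points and each \emph{atom} $\alpha_j$ is one point. Atom $\alpha_j$ has label $y_j=+1$ if $j\le Q/2$, and $y_j=-1$ otherwise. Let $\Theta$ collect the sequences of all lines. Given $\Theta$, let $P_k$ be uniform on the labeled atoms of level $k$, and let $P'=\sum_k\gamma_kP_k$ with $\gamma_k=\Delta_k/\Delta$.

We treat two sampling schemes together: $M_k$ samples from each $P_k$, or $M=\sum_kM_k$ samples from $P=\sum_k(M_k/M)P_k$. In both, the expected number of samples of level $k$ is $M_k$, and the line and atom index of every sample are independent of $\Theta$.

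The \emph{advantage} of $W$ on a line is $Q^{-1}\sum_jy_jW(\alpha_j)$. Let $A_k$ be the sum of the advantages over the lines of level $k$, in expectation given $\Theta$. A model in $\Wc$ has advantage zero on all but $d$ lines per level, and some model has advantage one on $d$ lines of every level. Each line has target mass $1/(d\Delta)$. Hence, for each value of $\Theta$,
\begin{equation}\label{eq:adv}
\Delta L^*=\frac{Kd-\sum_kA_k}{2d\Delta},\qquad\text{and $A_k\le d$ if the learner is proper.}
\end{equation}

On a given line, let $\mu_j$ be the average of $W$ over $B_j$. Call $\alpha_j$ \emph{flagged} if $|\mu_j-\mu_{j-1}|>\tau$. Given $\Theta$, let $F_k$ be the expected number of flagged training samples of level $k$. Let $F_k'$ be the corresponding number for the ghost samples $\tZ_{i,-U_i}$.

\begin{lemma}\label{lem:flag}
For every learner there are $e_k=e_k(\Theta)\ge0$ such that $A_k\le F_k+e_k$ and $\E_\Theta\sum_k(e_k+2F_k')\le\eta$.
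\end{lemma}
\begin{pf}
Fix a line of level $k$. Condition on the sequences of all other lines and on the line and atom index of every training sample. Then $W$ is generated by a fixed stochastic map from the positions of the sampled atoms on this line. Consider indices $u<v$ that are not sampled. The value $\E[W(x_u)W(x_v)]$ is the mean of a $[-1,1]$-valued function of the subsequence formed by $x_u$, $x_v$ and the sampled atoms. That function depends only on the ranks of $u$ and $v$ in the subsequence. By Lemma~\ref{lem:ramsey}, two pairs with the same ranks give values within $2\xi$ of each other. We use this twice.

First, suppose that $\alpha_j$ is not sampled. Then all pairs of distinct points in $B_{j-1}\cup B_j$ have the same ranks. In the expansion of $(\mu_j-\mu_{j-1})^2$ the coefficients sum to zero, so we may subtract the value of one such pair from every term. There are $2b$ diagonal terms and fewer than $4b^2$ others, which gives $\E(\mu_j-\mu_{j-1})^2\le4/b+8\xi$. Thus $\alpha_j$ is flagged with probability at most $\pi$.

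Second, suppose that $\alpha_j\ne\alpha_{j'}$ are not sampled. All pairs with one point in $\{\alpha_j\}\cup B_j$ and one in $\{\alpha_{j'}\}\cup B_{j'}$ have the same ranks. Hence $|\E(W(\alpha_j)-\mu_j)(W(\alpha_{j'})-\mu_{j'})|\le4\xi$, and
\[
\zeta:=\frac1Q\sum_{j\text{ not sampled}}y_j(W(\alpha_j)-\mu_j)\qquad\text{satisfies}\qquad\E\zeta^2\le\frac4Q+4\xi .
\]

Now $Q^{-1}\sum_jy_j\mu_j$ is at most one. It is at most $Q\tau$ if no atom is flagged, because $\sum_jy_j=0$. If $N$ training samples lie on the line, its advantage is therefore at most
\[
\#\{\text{flagged training samples}\}+\#\{\text{flagged unsampled atoms}\}+Q\tau+|\zeta|+2N/Q,
\]
with both counts taken on this line. Sum over the lines of level $k$, and let $e_k$ be the expectation, given $\Theta$, of the last four terms. Then $\E e_k$ is at most the sum of the first two terms of \eqref{eq:param}.

Given $\Theta$, the ghost samples are independent of $W$, and those of level $k$ are uniform on the atoms of that level. The expected fraction of these atoms that are flagged is at most $M_k/Q+\pi$. Thus $\E F_k'\le M_k(M_k/Q+\pi)$, and \eqref{eq:param} completes the proof.
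\end{pf}

Fix a value of $\Theta$ with $\sum_k(e_k+2F_k')\le\eta$. The indicator $\phi(W,z)$ that $z$ is flagged is now a function of $(W,z)$ alone. The function $1+\frac12U_i\phi(W,\tZ_{i,+1})$ has mean one when $U_i$ is independent of $(W,\tZ_{i,+1})$. The Donsker-Varadhan inequality therefore gives
\[
J_i\ge\tfrac12\log\tfrac32\cdot\Prob(Z_i\text{ flagged})-\tfrac12\log2\cdot\Prob(\tZ_{i,-U_i}\text{ flagged}),
\]
and so
\begin{equation}\label{eq:trace}
\Prob(Z_i\text{ flagged})\le5J_i+2\,\Prob(\tZ_{i,-U_i}\text{ flagged}).
\end{equation}

\emph{Proof of Theorem~\ref{thm:lower}.} Use the first sampling scheme, with $\eta=\frac14$ and $m_k=64H^2$ for all $k$. Then $\gamma_k^2/M_k=1/(KM_\gamma)$ for every $k$, and $H\sqrt{Kd/M_\gamma}=K/(8\Delta)$. If $\Delta L^*\le K/(8\Delta)$, then $\sum_kA_k\ge3Kd/4$ by \eqref{eq:adv}. Lemma~\ref{lem:flag} and \eqref{eq:trace} give $A_k\le5\Jc_k+e_k+2F_k'$. Hence $5\sum_k\Jc_k\ge3Kd/4-\frac14\ge Kd/2$, which together with \eqref{eq:super} proves \eqref{eq:lower}.

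For a proper learner, $A_k\le d$ lets us replace $5\Jc_k$ by $\min\{d,5\Jc_k\}\le\sqrt{5d\Jc_k}$. Thus $\sum_k\sqrt{5d\Jc_k}\ge Kd/2$, and
\[
\Bdom=(KM_\gamma)^{-1/2}\sum_k\sqrt{2\Jc_k}\ge\sqrt{Kd/(10M_\gamma)}.
\]
If the learner has a data-independent seed, Lemma~\ref{lem:flag} holds for each value of the seed. Choosing $\Theta$ after averaging over it proves the theorem for the seed averages of $\Delta L^*$, $\CMI$, $\sum_iJ_i$ and $\Bdom$. \hfill$\blacksquare$

\emph{Proof of Corollary~\ref{cor:shift}.} Use the second scheme, with $K=10H$, $\eta=\frac14$, $m_K=4$ and $m_k=\lceil8K/\delta\rceil$ for $k<K$. On level $k$ the density $dP'/dP$ equals $\gamma_kM/M_k$, which does not depend on $\Theta$. Moreover,
\[
1+\chi^2(P'\|P)=\frac{M}{d\Delta^2}\sum_k\frac1{m_k}\le\Big(4+\sum_{k<K}\frac{m_k\Delta_k^2}{\Delta_K^2}\Big)\Big(\frac14+\frac\delta8\Big).
\]
This is at most $1+\delta$ if $L_{K-1}$ is taken large enough, as Lemma~\ref{lem:ramsey} permits. Since $M\ge4d\Delta_K^2\ge d\Delta^2$, the inequality $\Delta L^*\le H\sqrt{d/M}$ implies $\Delta L^*\le K/(8\Delta)$, and hence $\sum_kA_k\ge3Kd/4$. Summing \eqref{eq:trace} over all $i$ gives $\sum_kA_k\le5\sum_iJ_i+\frac14$. Therefore $\sum_iJ_i\ge Kd/10=Hd$. \hfill$\blacksquare$

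\emph{Proof of \eqref{eq:mi}.} Take $K=d=1$, $m_1=M$ and $\eta=e^{-t}$. If $\Delta L^*\le\frac14$, then $F_1\ge\frac12-\eta$. The Donsker-Varadhan inequality for $t\phi$ gives $\sum_iI(W;Z_i)\ge tF_1-e^tF_1'\ge t(\frac12-e^{-t})-1$. This exceeds $H$ for large $t$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\emph{Standard facts.} The \emph{pattern} of $w$ on a set of samples is its vector of losses there. By Sauer's lemma, there are at most $(en/d)^d$ patterns on at most $n$ samples when $n\ge d$.

Let $D(w,w')$ be the mass of $\{z:l(w,z)\ne l(w',z)\}$ under a finitely supported measure of total mass at most one. Any $\delta$-separated set for $D$ has at most $e(d+1)(2e/\delta)^d$ elements \cite{haussler}. Suppose a process $X$ has centered sub-Gaussian increments with variance proxy $D^\alpha$, where $\alpha\in\{\frac14,1\}$. Dudley's entropy bound \cite[Thm.~2.2.4]{vw} then gives
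\begin{equation}\label{eq:dudley}
\Big\|\sup_{D(w,w')\le\delta}|X(w)-X(w')|\Big\|_2\le C\sqrt{d\,\delta^\alpha\log(e/\delta)},\qquad0<\delta\le1 .
\end{equation}
For $\alpha=1$, the left side is in particular at most $C\sqrt d\,\delta^{3/8}$ for all $\delta>0$.

Finally, a centered Gaussian vector $G$ with variances at most $v$ satisfies $\Prob(\|G\|_\infty>\E\|G\|_\infty+t)\le e^{-t^2/(2v)}$ (the Borell-Tsirelson-Ibragimov-Sudakov inequality).

\emph{The learner.} Put $\sigma^2=1/M_\gamma$, $q_i=a_i^2/\sigma^2$ and $N_i=1/(dq_i)$, so that $\sum_iq_i=1$. Discard the samples with $N_i>(M/d)^2$. Their total weight is at most $\sigma\sqrt d$. For $j\ge1$ let
\[
\Lambda_j=2^{2^{j+2}},\qquad p_j=\Lambda_j^{-1/8},\qquad\nu_j=\Lambda_j^{-1/32},\qquad\Pi_j=\Lambda_j^{3d}.
\]
Divide the remaining samples into the groups $S_0=\{i:N_i<\Lambda_1\}$ and $S_j=\{i:\Lambda_j\le N_i<\Lambda_j^2\}$. Then $|S_0|\le256d$ and $|S_j|\le d\Lambda_j^2$, so the supersample of $S_j$ carries at most $\Pi_j$ patterns. The number of nonempty groups is at most $K$ and at most $C\log\log(16+M/d)$. Sums over $j\ge1$ below run over the nonempty groups.

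Let $p_0=1$, and put each $i\in S_j$ into $R$ independently with probability $p_j$. Fix a well-order on $\Wc$. For $j\ge1$, let $r_j(w)$ be the first model with the same pattern as $w$ on the training samples in $R\cap S_j$. Define
\[
\rho_j(w,w')=\frac1{p_j}\sum_{i\in R\cap S_j}q_i\,\Ind\{l(w,Z_i)\ne l(w',Z_i)\},\qquad\rho=\sum_{j\ge0}\rho_j .
\]
Draw a centered Gaussian process $G$ on $\Wc$ with covariance
\[
\Gamma(w,w')=\exp\big(-\rho(w,w')^{1/4}\big)+\sum_{j\ge1}\nu_j\Ind\{r_j(w)=r_j(w')\}.
\]
This is a covariance, because $e^{-t\rho}$ is a product of positive semidefinite kernels and $\exp(-u^{1/4})$ is a mixture of the functions $e^{-tu}$, $t\ge0$. Its diagonal is constant and at most $4$. The learner outputs the first minimizer $W$ of
\begin{equation}\label{eq:score}
\Phi(w)=\sum_{i\in S_0}a_il(w,Z_i)+\sum_{j\ge1}\sum_{i\in S_j}a_il(r_j(w),Z_i)+\sigma G(w).
\end{equation}
Both $G$ and $\Phi$ depend on $w$ only through its pattern on the training samples in $R$.

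\emph{Two estimates.} From now on the supersample $\tilde z$ is fixed and arbitrary. Write $T_i=U_i\Ind\{i\in R\}$, so that $T$ encodes $R$ and the training samples in it.

The total weight $\kappa=\sum_{j\ge0}\sum_{i\in R\cap S_j}q_i/p_j$ has mean at most one. The process $G$ is a sum of independent processes, one for each term of $\Gamma$. The first has increment variances at most $2\rho^{1/4}$. By \eqref{eq:dudley} applied to $\rho/\kappa$, its expected supremum norm is at most $1+C\kappa^{1/8}\sqrt d$. The term of group $j$ contributes at most $\sqrt{2\nu_j\log(2\Pi_j)}$, and these numbers sum to at most $C\sqrt d$. Hence
\begin{equation}\label{eq:supG}
\E\big[\|G\|_\infty\,\big|\,T\big]\le C\sqrt{d(1+\kappa)}.
\end{equation}

Next let $h_i(w,w')=\frac12\sum_{u=\pm1}\Ind\{l(w,\tilde z_{i,u})\ne l(w',\tilde z_{i,u})\}$. For $j\ge1$ and $b\in[0,1]^{S_j}$, consider
\[
X_j(b)=\max_{w,w'}\Big[\sum_{i\in S_j}b_ih_i(w,w')-\frac2{p_j}\sum_{i\in R\cap S_j}b_i\Ind\{l(w,Z_i)\ne l(w',Z_i)\}\Big]\ge0 .
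\]
A random variable $v\in[0,1]$ satisfies $\E e^{-v}\le e^{-\E v/2}$. Apply this to the independent variables $b_i\Ind\{i\in R,\ l(w,Z_i)\ne l(w',Z_i)\}$, which have means $p_jb_ih_i$, and sum over pairs of patterns. This gives $\E e^{p_jX_j(b)/2}\le\Pi_j^2$, and so $\|X_j(b)\|_2\le C(\log\Pi_j)/p_j$. We use the two choices $b_i=d\Lambda_jq_i$ and $b_i=\sqrt{d\Lambda_jq_i}$. Let $\varepsilon_j$ be the larger of the two values of $X_j(b)/(d\sqrt{\Lambda_j})$. Then, for all $w,w'$,
\begin{equation}\label{eq:approx}
\sum_{i\in S_j}q_ih_i(w,w')\le2\rho_j(w,w')+\varepsilon_j,\qquad
\sum_{i\in S_j}a_ih_i(w,r_j(w))\le\sigma\sqrt d\,\varepsilon_j .
\end{equation}
Since $\|\varepsilon_j\|_2\le C\Lambda_j^{-3/8}\log\Lambda_j$, the function of $T$ given by
\begin{equation}\label{eq:V}
V=1+\sum_{j\ge1}\varepsilon_j/\nu_j^4\qquad\text{satisfies}\qquad\|V\|_2\le C .
\end{equation}

\emph{Information.} We use three lemmas, proved in Appendix~\ref{app:lemmas}. The first says that all samples outside $R$ together contribute only $O(d)$. The second is a crude bound for a whole group. The third converts this crude bound to $O(d)$ when $R$ is hidden.

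\begin{lemma}\label{lem:soft}
For every fixed $S\subseteq[M]$, we have $I(W;U_S|T,U_{S^c})\le Cd$.
\end{lemma}

\begin{lemma}\label{lem:count}
Let $j\ge1$, and fix $U$ and $R$ outside $S_j$. There is a measure $Q$ on $\Wc$ of total mass at most $\Pi_j$ such that $\Prob(W=w|U,R)\le Q(w)$ for all $w$ and all values of $U$ and $R$ on $S_j$.
\end{lemma}

Normalizing $Q$ shows that, given $U$ and $R$ outside $S_j$, the information that $W$ carries about $(U,R)$ on $S_j$ is at most $\log\Pi_j$. This holds whether $R\cap S_j$ is fixed or random.

\begin{lemma}\label{lem:erasure}
Let $U$ be a vector of independent uniform signs. Let $T$ keep each coordinate of $U$ independently with probability $p$, and replace it by zero otherwise. If $m\ge2$ is an integer with $p2^{m-1}\le1$, then every $W$ jointly distributed with $(U,T)$ satisfies
\[
I(W;U)\le2I(W;U|T)+\tfrac2mI(W;T).
\]
\end{lemma}

\emph{Proof of (a).} Given a training set, take the supersample in which both entries of pair $i$ equal $Z_i$. By \eqref{eq:approx} and the bound on the discarded weight, $|\Phi(w)-\sigma G(w)-L_t(w)|\le\sigma\sqrt d\,V$ for all $w$. Therefore $L_t(W)-\min_wL_t(w)\le2\sigma\sqrt d\,V+2\sigma\|G\|_\infty$. Take expectations and use \eqref{eq:supG} and \eqref{eq:V}.

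\emph{Proof of (b).} Let $J_i(R)$ be the JS information with $R$ held fixed. The lemmas hold for every supersample, so we may average them over $\tZ$. By \eqref{eq:super}, Lemma~\ref{lem:soft} with $S=[M]$, and Lemma~\ref{lem:count},
\[
\E\sum_{i\notin R}J_i(R)\le Cd,\qquad\sum_{i\in S_0}J_i(R)\le|S_0|\log2\le Cd,\qquad\sum_{i\in R\cap S_j}J_i(R)\le\log\Pi_j\quad(j\ge1).
\]
Also $\E\sum_{i\in R\cap S_j}a_i^2\le p_j\sigma^2$. Applying Cauchy-Schwarz to each of these sets, and then Jensen's inequality, we obtain
\[
\E[\Bind(R)]\le C\sigma\sqrt d+\sigma\sum_{j\ge1}\sqrt{2p_j\log\Pi_j}\le C\sigma\sqrt d .
\]

\emph{Proof of (c).} The chain rule and independence give $I(W;U)\le\sum_{j\ge0}I(W;U_{S_j}|U_{S_j^c},R\setminus S_j)$, since the discarded samples do not affect $W$. The term $j=0$ is at most $Cd$. For $j\ge1$, apply Lemma~\ref{lem:erasure} conditionally, with $p_j=2^{-2^{j-1}}$ and $m=2^{j-1}+1$. By Lemmas~\ref{lem:soft} and~\ref{lem:count}, the term is at most
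\[
2I(W;U_{S_j}|T,U_{S_j^c})+\frac{2\log\Pi_j}{2^{j-1}}\le Cd+48d\log2 .
\]
Sum over the nonempty groups and average over $\tZ$. \hfill$\blacksquare$

\section{Proofs of Lemmas~\ref{lem:soft}, \ref{lem:count} and~\ref{lem:erasure}}\label{app:lemmas}
\emph{Proof of Lemma~\ref{lem:soft}.} Condition on $T$ and $U_{S^c}$. The signs $U_i$ with $i\in S\setminus R$ remain independent and uniform, and they are independent of $G$. We can write $\Phi=c+Y+\sigma G$, where $c$ is a fixed function and
\[
Y(w)=\sum_{j\ge1}Y_j(r_j(w)),\qquad
Y_j(w)=\frac12\sum_{i\in(S\cap S_j)\setminus R}a_iU_i\big(l(w,\tilde z_{i,+1})-l(w,\tilde z_{i,-1})\big).
\]
The output lies in the finite set $\mathcal V$ of models that come first among those with their pattern on $R$. For distinct $w,w'\in\mathcal V$, the quantity $g(w,w')=\Gamma(w,w)-\Gamma(w,w')$ is positive. In particular, $\Phi$ has almost surely a unique minimizer on $\mathcal V$. We may assume $|\mathcal V|\ge2$. Put
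\[
\Xi=\max_{w\ne w'\in\mathcal V}\frac{|Y(w)-Y(w')|}{\sigma g(w,w')}.
\]

\emph{Step 1: $\|\Xi\|_2\le CV\sqrt d$.} For an integer $s\ge1$, consider the pairs with $g\le2^{-s}$. For $s=0$, consider all pairs. Let $\mathcal T_s=\{j\ge1:\nu_j\le2^{-s}\}$. Each of these pairs has $r_j(w)=r_j(w')$ for $j\notin\mathcal T_s$, and \eqref{eq:V} gives $\sum_{j\in\mathcal T_s}\varepsilon_j\le V2^{-4s}$. Write $Y^s=\sum_{j\in\mathcal T_s}Y_j$. By the second inequality in \eqref{eq:approx},
\begin{equation}\label{eq:tail}
|Y(w)-Y(w')|\le|Y^s(w)-Y^s(w')|+2\sigma\sqrt d\,V2^{-4s}.
\end{equation}
The increments of $Y^s/\sigma$ are sub-Gaussian with variance proxy $D^s=\sum_{j\in\mathcal T_s}\sum_{i\in S_j}q_ih_i\le1$. For $s\ge1$, the inequality $1-\exp(-\rho^{1/4})\le2^{-s}$ implies $\rho\le16\cdot2^{-4s}$. The first inequality in \eqref{eq:approx} then gives $D^s\le33V2^{-4s}$, and this also holds for $s=0$. By \eqref{eq:dudley}, the maximum of the right side of \eqref{eq:tail} over these pairs has $L^2$ norm at most $C\sigma\sqrt d\,V2^{-3s/2}$. Every pair is among those considered for some $s$ with $g>2^{-s-1}$. Hence
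\[
\|\Xi\|_2\le CV\sqrt d\sum_{s\ge0}2^{s+1}2^{-3s/2}\le CV\sqrt d .
\]

\emph{Step 2: a shift of $G$ absorbs $Y$.} For $w\in\mathcal V$, let $E_w$ be the set of vectors $v\in\mathbb R^{\mathcal V}$ such that $w$ is the unique minimizer of $c+\sigma v$. These sets are disjoint and do not depend on the remaining signs. If $w$ is the unique minimizer of $\Phi$, then for all $w'\ne w$,
\[
c(w)+\sigma G(w)<c(w')+\sigma G(w')+\sigma\Xi\big(\Gamma(w,w)-\Gamma(w,w')\big).
\]
This says that $G-\Xi\,\Gamma(w,\cdot)\in E_w$. For fixed signs, the law of the shifted vector has density $\exp(-\Xi G(w)-\Xi^2\Gamma(w,w)/2)$ with respect to the law of $G$. Since $\Xi\|G\|_\infty\le8\Xi^2+\|G\|_\infty^2/32$, we obtain
\[
\Prob(W=w|U,T)\le e^{8\Xi^2}\,\E_G\big[\Ind\{G\in E_w\}\,e^{\|G\|_\infty^2/32}\big].
\]
The expectations on the right do not depend on the remaining signs, and they sum to at most $\E_Ge^{\|G\|_\infty^2/32}$. By Gaussian concentration with $v=4$, this is at most $2\exp((\E_G\|G\|_\infty)^2/16)$. Normalize them to a probability distribution on $\mathcal V$. Mutual information is at most the average KL divergence to any fixed distribution. By Step 1 and \eqref{eq:supG}, the information under our conditioning is therefore at most
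\[
8\,\E\Xi^2+\log2+\tfrac1{16}(\E_G\|G\|_\infty)^2\le Cd(V^2+1+\kappa).
\]
Averaging over the conditioning, with \eqref{eq:V} and $\E\kappa\le1$, proves the lemma. \hfill$\blacksquare$

\emph{Proof of Lemma~\ref{lem:count}.} Partition $\Wc$ into at most $\Pi_j$ cells according to the pattern on the supersample of $S_j$. Within a cell, $r_j$ is constant and $\rho_j$ vanishes, whatever the values of $U$ and $R$ on $S_j$. So the loss term of group $j$ in \eqref{eq:score} is constant on the cell, and the law of $G$ restricted to the cell does not depend on those values. Consequently, the law of the first minimizer of $\Phi$ within the cell does not depend on them either. Let $Q$ be the sum of these laws over the cells. If $W=w$, then $w$ is the first minimizer in its own cell, which has probability $Q(w)$. \hfill$\blacksquare$

\emph{Proof of Lemma~\ref{lem:erasure}.} We prove a hypercontractive inequality and pass to its entropy form, following the correspondence in \cite{ag,nair}. The inequality is
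\begin{equation}\label{eq:hyper}
\|\E[f(U)|T]\|_m\le\|f(U)\|_2\qquad\text{for all }f\ge0 .
\end{equation}
For one coordinate we may take $f(u)=1+au$ with $|a|\le1$. Then
\[
\E(1+aT)^m=1+p\sum_{k\ge1}\binom m{2k}a^{2k}\le1+p2^{m-1}a^2\le(1+a^2)^{m/2}.
\]
For several coordinates, apply this to the first one, exchange the $L^2$ and $L^m$ norms by Minkowski's inequality, and use induction. This proves \eqref{eq:hyper}.

For a value $w$, let $f^2$ be the density of $P_{U|W=w}$ with respect to $P_U$, and let $\psi^{m/(m-1)}$ be that of $P_{T|W=w}$ with respect to $P_T$. H\"older's inequality and \eqref{eq:hyper} give $\E[f(U)\psi(T)]\le1$ under $P_{U,T}$. Apply the Donsker-Varadhan inequality to $\log(f\psi)$ and average over $w$. This yields
\[
I(W;U,T)\ge\tfrac12I(W;U)+\big(1-\tfrac1m\big)I(W;T).
\]
The lemma follows from $I(W;U,T)=I(W;T)+I(W;U|T)$. \hfill$\blacksquare$

\end{document}
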